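# Polynomial-Time Bayesian Causal Discovery without Identifiability: A Threshold at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian causal discovery combines uncertain edge-specific knowledge with data, but its posterior is generally considered intractable. Known polynomial-time guarantees replace it by a point estimate or assume that it concentrates on one model. We show that the standard BGe posterior over Markov equivalence classes can be sampled in polynomial time even when every class has vanishing posterior mass. The result holds for every Gaussian network with bounded degree, bounded covariance spectrum and depth at most $c\log p$, when the edge weights have bounded densities and the sample size is any fixed power of $p$. The error variances are unknown and unequal, edges may be arbitrarily weak, and the prior may be misspecified. The depth condition is optimal up to its constant: at depth $C\log p$, approximate sampling is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

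## 1 INTRODUCTION

Learning a high-dimensional linear Bayesian network (LBN) rarely ends with one certain graph. Some edges are too weak to detect, some directions are not identifiable, and some prior beliefs are wrong. A posterior distribution accounts for all three, but exact algorithms take exponential time [Koivisto and Sood, 2004], and the commonly used Markov chains have no general mixing guarantee [Friedman and Koller, 2003, Kuipers et al., 2022].

Existing polynomial-time results avoid this uncertainty in two ways. First, Hwang et al. [2026] place edge-specific inclusion strengths inside a MAP estimator. They assume an identifiability gap and a minimum signal, and their inclusion probabilities are plug-in approximations. They leave scalable quantification of uncertainty about causal order as future work. Second, Zhou and Chang [2023] prove rapid mixing under conditions that make the posterior concentrate on the true equivalence class.

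We sample the posterior itself, in a regime where it can remain spread over very many classes. The quantity that governs tractability turns out to be the *depth* of the true graph, the length of its longest directed path. To our knowledge, this is the first polynomial-time sampling guarantee for high-dimensional Gaussian networks that requires neither identifiability nor posterior concentration. Table 1 compares the settings.

**Table 1:** Guarantees for learning Bayesian networks with structural priors.

| Method | Output | Poly-time | No identifiability condition | No minimum signal |
|---|---|---|---|---|
| **This work** | posterior sample | ✓ | ✓ | ✓ |
| Hwang et al. [2026] | point estimate | ✓ | ✗ | ✗ |
| Zhou and Chang [2023] | sample from a concentrated posterior | ✓ | ✓ | ✗ |
| Koivisto and Sood [2004] | posterior marginals | ✗ | ✓ | ✓ |

The paper makes three contributions.

- **Polynomial-time posterior sampling.** Below depth $c\log p$, an annealed Metropolis algorithm samples the posterior to any inverse-polynomial accuracy (Theorem 5.1).
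- **Localization under misspecified priors.** The disagreements between a posterior draw and the truth form clusters of bounded size (Proposition 5.2).
- **A matching computational barrier.** At depth $C\log p$, sampling is NP-hard even when all true edges are strong (Theorem 5.3).

## 2 BACKGROUND

**Linear Bayesian Network.** Let $G^*$ be a DAG on $V=[p]$, and let
$$X=BX+\epsilon,\qquad \epsilon\sim N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)),$$
where $B_{jk}=0$ unless $k\to j$ in $G^*$. Write $\Sigma$ for the covariance matrix and $\Omega=\Sigma^{-1}$. We observe $n$ independent samples, with empirical second-moment matrix $\widehat\Sigma$. Population and sample partial correlations are denoted $\rho(u,v\mid S)$ and $\widehat\rho(u,v\mid S)$.

**Markov Equivalence.** Let $\mathcal G$ be the set of DAGs on $V$ whose skeleton has maximum degree at most $d$. Define
$$\mathcal K(G)=\{A\subseteq V:\ |A|\ge2,\ A\subseteq\{j\}\cup\mathrm{Pa}_G(j)\text{ for some }j\in A\}.$$
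The vertex $j$ is unique and is called the *head* of $A$. The family $\mathcal K(G)$ is the support of the characteristic imset of $G$. We write $\mathcal D(G,G')=\mathcal K(G)\,\triangle\,\mathcal K(G')$.

**Lemma 2.1 (Known facts)**

1. *Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990], and if and only if $\mathcal D(G,G')=\emptyset$ [Studený et al., 2010].*
2. *In the union of all DAGs of an equivalence class, every arc on a directed cycle also occurs reversed [Andersson et al., 1997].*
3. *A DAG with prescribed skeleton and v-structures can be found in polynomial time whenever one exists [Dor and Tarsi, 1992].*

Hence one can test in polynomial time whether a given family equals $\mathcal K(G)$ for some $G\in\mathcal G$. For induced subgraphs, $\mathcal K(G[W])=\{A\in\mathcal K(G):A\subseteq W\}$. For $G\in\mathcal G$, each vertex lies in at most $(d+1)2^d$ members of $\mathcal K(G)$.

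**Marginal Likelihood.** We use the zero-mean BGe score [Geiger and Heckerman, 2002, Kuipers et al., 2014], with fixed hyper-parameters $\nu,\gamma>0$. Set $\phi(\emptyset)=0$ and, for $|A|=t$,
$$e^{\phi(A)}=\pi^{-nt/2}\,\frac{\Gamma_t((n+\nu+t)/2)}{\Gamma_t((\nu+t)/2)}\,\frac{\gamma^{t(\nu+t)/2}}{\det(\gamma I+n\widehat\Sigma_A)^{(n+\nu+t)/2}}.$$
With $\psi(j,P)=\phi(P\cup\{j\})-\phi(P)$, the log marginal likelihood of $G$ is $\sum_j\psi(j,\mathrm{Pa}_G(j))$. The edge weights and all error variances have been integrated out.

## 3 PRIOR INFORMATION MODELING: EDGE-SPECIFIC ODDS

**Prior and Posterior.** As in Hwang et al. [2026], every unordered pair has an inclusion strength $\eta_{jk}$. We take $\eta_{jk}\in[0,1)$ and write $w_{jk}=\eta_{jk}/(1-\eta_{jk})$. The posterior on the equivalence classes of $\mathcal G$ is
$$\Pi(G)\ \propto\ \prod_{\{j,k\}\text{ adjacent in }G}w_{jk}\ \exp\Big\{\sum_j\psi(j,\mathrm{Pa}_G(j))\Big\}.\tag{1}$$
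Here and below, a DAG stands for its class when it is the argument of a distribution.

**Product Form.** For a set function $f$, let $\check f(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(A')$. Möbius inversion gives
$$\sum_j\big[f(\mathrm{Pa}_G(j)\cup\{j\})-f(\mathrm{Pa}_G(j))\big]=\sum_j\check f(\{j\})+\sum_{A\in\mathcal K(G)}\check f(A).\tag{2}$$
Thus $\Pi(G)$ is proportional to a product with one factor for each member of $\mathcal K(G)$. The difficulty lies in the global constraint that this family must come from a DAG.

**Tilted Posteriors.** For a starting graph $G_0$ and $\lambda\ge0$, define
$$\Pi_\lambda(G)\ \propto\ \Pi(G)\,e^{-\lambda|\mathcal D(G,G_0)|}.$$
These distributions have the same product form, and $\Pi_0=\Pi$.

## 4 POSTERIOR SAMPLING FOR LBNS

The algorithm has one integer parameter $s$. A *move* toggles the membership in $\mathcal K(G)$ of at most $s$ sets, each of size between $2$ and $d+1$. It is *legal* if the result represents a class in $\mathcal G$. Let $N\le p^{(d+2)s}$ be the number of moves.

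A *Metropolis step* for $\Pi_\lambda$ does nothing with probability $1/2$. Otherwise it proposes a uniform move $G\mapsto G'$ and, if the move is legal, accepts it with probability $\min\{1,\Pi_\lambda(G')/\Pi_\lambda(G)\}$.

**Algorithm 1** Annealed Posterior Sampler

**Require:** samples, odds $\{w_{jk}\}$, degree bound $d$, move size $s$.

**Ensure:** a Markov equivalence class.

1. Set $\tau=n^{-1/4}$. Join $u,v$ in a graph $\widehat H$ if $|\widehat\rho(u,v\mid S)|>\tau$ for all $|S|\le d$. Otherwise record a set $S_{uv}$ for which this fails.
2. Label each unshielded path $u-x-v$ of $\widehat H$ a collider if $x\notin S_{uv}$, and a non-collider otherwise.
3. Start from the empty DAG. For $i=1,\dots,p$, consider the legal moves whose result has exactly the edges of $\widehat H$ inside $[i]$. Make the one that contradicts the fewest labels inside $[i]$. Call the final graph $G_0$.
4. Starting from $G_0$, decrease $\lambda$ from $n^2$ to $0$ in steps of $1/(2^{d+1}p)$. After each decrease, run $2Np^3$ Metropolis steps for $\Pi_\lambda$.
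5. Return the current class. If an earlier step was undefined, return the empty graph.

Steps 1 and 2 use the tests of the PC algorithm [Spirtes et al., 2000]. They supply only the starting point and do not restrict the target distribution.

**Computational Complexity.** For fixed $d$ and $s$, the running time is polynomial in $n$ and $p$. It suffices to read the data and evaluate the scores to polynomially many bits, and we suppress the resulting exponentially small error. The exponent is large, and we have not optimized it.

## 5 HIGH-DIMENSIONAL GUARANTEES

Fix constants $d\ge2$, $M\ge1$ and $0<\delta\le1$.

**Assumption 1 (Model)** *The true DAG $G^*$ belongs to $\mathcal G$, and $\sigma_j^2\in[1/M,M]$. Its edge weights are independent, and each has a density bounded by $M$ and supported in $[-M,M]$. The sample size satisfies $p^\delta\le n\le p^{1/\delta}$.*

**Assumption 2 (Prior)** *For every $j$, $\sum_kw_{jk}\le M$. For every true edge, $w_{jk}\ge p^{-M}$.*

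The graph and variances are fixed and arbitrary. The weight densities are unknown and may be positive at zero. The prior may favor false edges and nearly exclude true ones. Appendix E gives examples.

**Theorem 5.1 (Polynomial-time Posterior Sampling)** *For every $a>0$ there are constants $s$ and $c_0>0$, depending only on $(d,M,\delta,a,\nu,\gamma)$, with the following property for all large $p$. Suppose that Assumptions 1 and 2 hold and that $G^*$ has depth $L\le c_0\log p$. Then the law $\widehat\Pi$ of the output of Algorithm 1, given the data, satisfies*
$$\mathbb E\Big[\|\widehat\Pi-\Pi\|_{\mathrm{TV}}\ \mathbf 1\{\|\Sigma\|_2\le M\}\Big]\le p^{-a}.$$
*The expectation is over the weights and the samples.*

Repeated runs therefore estimate the posterior probability of an adjacency, a compelled direction, or any other efficiently checkable feature to inverse-polynomial additive error.

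**Robustness to the Prior.** The proof rests on a statistical property of the posterior. Call two vertex sets *linked at range $r$* if their distance in the skeleton of $G^*$ is at most $r$.

**Proposition 5.2 (Localization)** *In the setting of Theorem 5.1, let $G\sim\Pi$. With probability at least $1-p^{-a}-\Pr(\|\Sigma\|_2>M)$, every connected component of $\mathcal D(G,G^*)$ at range $2L+2$ has fewer than $s$ members.*

There may be polynomially many such components. The proposition says that weak edges, noise and prior errors do not produce a large one. In deeper graphs, acyclicity can make even isolated uncertain edges interact over long distances.

**Theorem 5.3 (Hardness at Logarithmic Depth)** *There are absolute constants $M_0$ and $C_0$ such that the following holds for all $d\ge4$, $M\ge M_0$ and $0<\delta\le1$. Suppose that a randomized polynomial-time algorithm achieves $\mathbb E\|\widehat\Pi-\Pi\|_{\mathrm{TV}}\le1/4$ on every instance that satisfies Assumptions 1 and 2, has $\|\Sigma\|_2\le M$ almost surely, and has depth at most $C_0\log p$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

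## 6 CONCLUSION

For sparse, well-conditioned Gaussian networks with generic weights, the posterior under edge-specific prior information can be sampled in polynomial time up to logarithmic depth. This order of depth cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results concern computational complexity, and we report no experiments. Open problems include a practical running time, polylogarithmic sample sizes, growing degrees, non-Gaussian errors, and priors that weight each class by its number of DAGs.

# Supplementary Material

## A EXISTING APPROACHES TO POSTERIOR COMPUTATION

The closest earlier result is that of Zhou and Chang [2023]. It allows growing degrees, smaller samples and arbitrary depth, but needs a beta-min condition across orderings and a strong sparsity penalty. Neither theorem contains the other. Chang et al. [2022] study equal error variances and leave rapid mixing open. Kumar et al. [2025] remove signal-strength conditions for spike-and-slab regression when the truth is drawn from the prior. Regression has no acyclicity constraint.

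The hardness theorem of Chickering et al. [2004] concerns score optimization for distributions that need not be faithful to a DAG on the observed variables. In Theorem 5.3 the true DAG is easy to recover, and only the posterior is hard. Uhler et al. [2013] show that strong faithfulness often fails. Lemma C.2 shows that the failures relevant here are scattered.

Several proof devices are borrowed. Exchanging clusters between two samples goes back to Jerrum and Sinclair [1989] and van den Berg [1993]. Annealing with a weak Poincaré inequality follows Huang et al. [2025]. Step 3 resembles iterative compression [Reed et al., 2004]. The dimension count in Lemma C.2 was suggested by an inequality of de Fernex et al. [2004]. The second half of Lemma C.6 is a Peierls argument.

## B CONSTANTS AND CONVENTIONS

It suffices to prove Theorem 5.1 and Proposition 5.2 along an arbitrary sequence of instances with $L=o(\log p)$, with $s$ independent of the sequence. Indeed, if no $c_0$ worked, counterexamples for $c_0=1,1/2,1/3,\dots$ would form such a sequence.

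Replace $L$ by $\max\{L,1\}$, and choose integers $r,R$ with
$$L=o(r),\qquad r=o(R),\qquad R=o(\log p).$$
Distances refer to the skeleton of $G^*$, and components of set families are taken at range $r$. A ball of radius $O(R)$ has $p^{o(1)}$ vertices.

Set $\kappa=2a+4/\delta+10$. Positive constants $c,C$ depend only on $(d,M,\delta,a,\nu,\gamma)$ unless subscripted. In particular, they do not depend on $s$.

The *groups* of a vertex set are the classes generated within it by the relation $\mathrm{dist}\le2L$. Distinct groups share no ancestor, so their data are independent given the weights.

Assumption 1 gives $\|\Omega\|_2\le C$. If also $\|\Sigma\|_2\le M$, Bernstein's inequality shows that
$$\mathcal E=\big\{\|\widehat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/n}\big\}$$
has conditional probability at least $1-p^{-\kappa}$. On $\mathcal E$, the partial correlations in Step 1 have error $o(\tau)$. For $|A|=t\le d+1$, Stirling's formula gives
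$$\phi(A)=-\frac n2\log\det\widehat\Sigma_A-\frac{nt}2\log(2\pi e)-\frac{t(t+1)}4\log n+O(1).\tag{3}$$

For $|S|\le d$ and $u,v\notin S$, call $(u,v,S)$ *open* if one of the following holds in $G^*$:

- $u$ and $v$ are adjacent;
- there is an unshielded collider $u\to x\leftarrow v$ with $x\in S$;
- there is an unshielded non-collider $u-x-v$ with $x\notin S$.

A vertex $v$ is *weak* if $|\rho(u,v\mid S)|\le2\tau$ for some open triple.

## C PROOF FOR THEOREM 5.1

### C.1 PRELIMINARIES

**Lemma C.1 (Exchange)** *Let $H$ be a subgraph of $G^*$ on $V$, and let $G,G'\in\mathcal G$. Let $\mathcal C$ be a union of components of $\mathcal F=\mathcal D(G,H)\cup\mathcal D(G',H)$. There is $G''\in\mathcal G$ such that $\mathcal K(G'')$ agrees with $\mathcal K(G')$ on $\mathcal C$ and with $\mathcal K(G)$ elsewhere.*

**Proof.** Let $Z_1$ and $Z_2$ be the vertices covered by $\mathcal C$ and by $\mathcal F\setminus\mathcal C$, and let $W$ be the remaining vertices. The graphs $G[W]$, $G'[W]$ and $H[W]$ are equivalent. Every adjacency of $G$ or $G'$ that touches $W$ is an adjacency of $H$, and none joins $Z_1$ to $Z_2$.

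Let $U$ consist of $Z_1$ and all vertices with a directed path to $Z_1$ in $G\cup G'$. We claim that $U\cap Z_2=\emptyset$. Otherwise some directed path from $Z_2$ to $Z_1$ has nonempty interior contained in $W$. Let $x,y$ be its first and last interior vertices.

Take a shortest directed path from $x$ to $y$ in the union of all DAGs equivalent to $H[W]$. Minimality excludes forward chords, and Lemma 2.1(2) then excludes backward chords. A collider of $H$ on this path would be a v-structure, whose two arcs are never reversed, so the path has no collider in $H$. It therefore consists of at most two directed paths of $H$ and has length at most $2L$. This gives $\mathrm{dist}(Z_1,Z_2)\le2L+2\le r$, a contradiction.

Give the vertices of $U$ their parents in $G'$, and all others their parents in $G$. Since $U$ is ancestral in both graphs, the result $G''$ is acyclic. Its family agrees with $\mathcal K(G')$ on subsets of $U$. It agrees with $\mathcal K(G)$ on all other sets, whose heads must lie outside $U$. The members of $\mathcal F$ contained in $U$ are exactly those of $\mathcal C$. Finally, each vertex of $Z_1$ has its $G'$-neighborhood and every other vertex has its $G$-neighborhood, so $G''\in\mathcal G$. ∎

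**Lemma C.2 (Weak Vertices Are Scattered)** *There is a constant $k_0$ such that, with probability at least $1-p^{-\kappa}$, either $\|\Sigma\|_2>M$ or every ball of radius $R$ contains at most $k_0$ weak vertices.*

**Proof.** *Selecting separated triples.* In an open triple, discard the members of $S$ outside the group of $u,v$ in $S\cup\{u,v\}$. This preserves openness and the partial correlation, and leaves $p^{o(1)}$ choices for each $v$.

Fix constants $k$ and $\ell\ge10$, to be chosen in that order. Each triple is within distance $\ell$ of a bounded number of vertices. If a ball has more than $k_0(k,\ell,d)$ weak vertices, greedy selection therefore gives $k$ witnessing triples with
$$\mathrm{dist}\big(v_j,\{u_i,v_i\}\cup S_i\big)>\ell\qquad(i\ne j).$$
There are at most $p^{1+o(1)}$ such tuples. Fix one.

Let $y_i$ be the vector of the at most $3d$ weights on edges incident to the path that makes triple $i$ open. These blocks are disjoint. Condition on all other weights, and put
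$$f_i(y)=\det\Sigma_{(u_i,S_i),(v_i,S_i)}.$$
This polynomial has degree at most $q=6d(d+1)$ in each block. On the event of interest, $|f_i|\le C\tau$ for all $i$.

Let $y_i^\circ$ equal one on the path and zero on the other incident edges. At $y_i=y_i^\circ$ the path is disconnected from the rest of the graph. Up to sign, $f_i$ is then a product of one or two error variances and a principal minor of $\Sigma$. Such a minor is at least the product of the corresponding error variances, so $|f_i|\ge c$.

Write $y_i=y_i^\circ+z_i\theta_i$ in polar coordinates, with $0\le z_i\le R_0=(M+1)\sqrt{3d}$. Since the density and the Jacobian are bounded, it suffices to bound the measure of the event in $z$, uniformly in the directions.

*Approximate decoupling.* We may assume that $\|\Sigma\|_2\le M$ for some admissible $y$. By acyclicity, adding $t$ to the weight of $u\to v$ changes $T=(I-B)^{-1}$ by exactly $tTe_ve_u^\top T$. Hence $\|\Sigma\|_2\le C_k$ throughout the region considered, while $\|\Omega\|_2\le C$.

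Entries of $\Omega$ vanish beyond distance two. Its Neumann series therefore gives $|\Sigma_{uv}|\le C_ke^{-c_k\mathrm{dist}(u,v)}$. Using $\partial\Sigma=-\Sigma(\partial\Omega)\Sigma$, we obtain
$$f_i(z)=P_i(z_i)+E_i(z),\qquad|P_i(0)|\ge c,\qquad\sup_{[0,R_0]^k}|E_i|\le C_ke^{-c_k\ell}.$$
By equivalence of norms, the coefficients of $E_i$ obey a bound of the same form.

There is $R_i\in[R_0,C]$ for which one coefficient of $P_i(R_i\zeta)$ has absolute value at least four times the sum of the absolute values of the others. To see this, try $(q+1)^2$ radii with successive ratio $(5q)^2$. Any two nonzero coefficients are within a factor $4q$ at no more than one of these radii.

Call the dominant term $a_i\zeta^{q_i}$, so that $|a_i|\ge c$. Put $z_i=R_i\zeta_i$. For $\ell$ large in terms of $k$,
$$F_i:=f_i/a_i=\zeta_i^{q_i}-h_i,\qquad\|h_i\|_1\le\tfrac12,$$
where $\|\cdot\|_1$ is the sum of the absolute coefficients of a power series.

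*A dimension count.* Let $\mathcal R$ be the span of the monomials whose $i$th exponent is below $q_i$ for every $i$. Its dimension is at most $q^k$. Assign every other monomial to a fixed $\zeta_i^{q_i}$ dividing it, substitute $\zeta_i^{q_i}=F_i+h_i$, and iterate on the terms containing $h_i$. This writes any $g$ of finite norm, linearly in $g$, as
$$g=g_0+\sum_ig_iF_i,\qquad g_0\in\mathcal R,\quad\sum_{i\ge1}\|g_i\|_1\le2\|g\|_1.$$
Dividing the quotients in turn, for $k$ rounds in all, gives
$$g=\sum_{|\alpha|<k}r_\alpha F^\alpha+\sum_{|\alpha|=k}g_\alpha F^\alpha,\qquad r_\alpha\in\mathcal R,\quad\sum_\alpha\|g_\alpha\|_1\le2^k\|g\|_1.$$
The equations $r_\alpha=0$ impose at most $q^k\binom{2k-1}{k}<(4q)^k$ linear conditions. Some polynomial $g$ with $\|g\|_1=1$ and degree below $4q$ in each variable satisfies them. On our event, $|g(\zeta)|\le C_k\tau^k$.

By the Remez inequality, a univariate polynomial $P$ of degree below $4q$ satisfies $\int_0^1|P|^{-1/(8q)}\le C|b|^{-1/(8q)}$ for each of its coefficients $b$. Applying this one variable at a time gives $\int_{[0,1]^k}|g|^{-1/(8q)}\le C_k$. The event thus has probability at most $C_k\tau^{k/(8q)}$. Since $\tau\le p^{-\delta/4}$, a large constant $k$ completes the union bound. ∎

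Call the weights *regular* if $\|\Sigma\|_2\le M$ and every ball of radius $R$ contains at most $k_0$ weak vertices.

**Lemma C.3 (Initialization)** *Suppose that the weights are regular, $\mathcal E$ holds, and $s\ge C$. Then Step 3 succeeds, the skeleton of $G_0$ is contained in that of $G^*$, and each ball of radius $R/2$ meets at most $C$ members of $\mathcal D(G_0,G^*)$.*

**Proof.** Nonadjacent vertices are separated by the parents of one of them, so $\widehat H$ contains only true adjacencies. An omitted true edge has weak endpoints. If $u-x-v$ is labelled wrongly, then $(u,v,S_{uv})$ is open, so $v$ is weak.

Let $H_i$ consist of the edges of $\widehat H$ inside $[i]$, oriented as in $G^*$. Call an acyclic orientation $G$ of these edges *optimal* if it contradicts the fewest labels inside $[i]$.

Suppose that $G$ is optimal and that $\mathcal C$ is a component of $\mathcal D(G,H_i)$ with $m$ members. By Lemma 2.1(1) applied to induced subgraphs, each member contains an unshielded triple belonging to $\mathcal C$. There are thus at least $cm$ such triples. Lemma C.1 allows us to replace $G$ by $H_i$ on $\mathcal C$, so optimality forces at least half of these triples to be wrongly labelled. Consequently $\mathcal C$ covers at least $cm$ weak vertices.

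All members of $\mathcal C$ have diameter at most two. Walking around a spanning tree covers them by $1+O(mr/R)$ balls of radius $R$. Hence $cm\le k_0(1+o(m))$, and $m\le C$. Each component also contains a weak vertex, so every ball of radius $R/2$ meets at most $C$ members of $\mathcal D(G,H_i)$.

We now show by induction that Step 3 maintains optimality. Let $G$ be optimal for $i-1$ and $G'$ optimal for $i$. By the last bound, all components of $\mathcal D(G,H_i)\cup\mathcal D(G',H_i)$ have at most $C$ members. Exchange, in both directions, the component that covers vertex $i$, if there is one. This produces an orientation for $i-1$ and an orientation for $i$ with unchanged total cost. Both are therefore optimal, and the second is one move from $G$.

Finally, every member of $\mathcal D(H_p,G^*)$ contains an omitted edge, and hence a weak vertex. ∎

**Lemma C.4 (Independent Parents)** *Suppose that $\|\Sigma\|_2\le M$. Let $P=P_0\cup F_1\cup\dots\cup F_t$ have size at most $d$, where the variable sets $P_0\cup\{j\},F_1,\dots,F_t$ are mutually independent. Let $\mathbf e$ be the unit residual of data column $j$ regressed on $P_0$. Let $\xi_i$ be $n$ times the squared length of its projection on the columns $F_i$. On $\mathcal E$, we have $\xi_i\le C\log p$ and*
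$$\psi(j,P)=\psi(j,P_0)+\tfrac12\sum_i(\xi_i-|F_i|\log n)+O(1).$$
*Moreover, $\xi_i/n$ has law $\mathrm{Beta}(|F_i|/2,(n-|F_i|)/2)$, and*
$$\mathbb E\big[e^{\xi_i/2}\mathbf 1\{\xi_i\le C\log p\}\big]\le C(\log p)^{|F_i|/2}.$$

**Proof.** Orthonormalize the columns within each independent set, obtaining matrices $U_a$. On $\mathcal E$, $\|U_a^\top U_b\|_F=O(\sqrt{\log p/n})$ for $a\ne b$. The log determinant of their joint Gram matrix is therefore
$$-\sum_{a<b}\|U_a^\top U_b\|_F^2+o(1/n).$$
Adding $j$ appends $\mathbf e$ to the first basis, so (3) gives the expansion. Rotation invariance gives the Beta law. On $[0,C\log p]$, the density of $\xi_i$ is at most $Cx^{|F_i|/2-1}e^{-x/2}$. ∎

For $G\in\mathcal G$, let $e_+$ count its false adjacencies. A *violation* is either a missing true adjacency, or a path $u-x-v$ that is unshielded in both $G$ and $G^*$ and is a collider in exactly one. Let $e_-$ count the violations. For a set family $\mathcal C$, put
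$$\Xi(\mathcal C)=n\sum(\widehat\Sigma_{uv}-\Sigma_{uv})^2,$$
summing once over each pair $(u,v)$, including $u=v$, contained in a member of $\mathcal C$.

**Lemma C.5 (Score Comparison)** *Suppose that $\|\Sigma\|_2\le M$ and $\mathcal E$ holds, and let $\mathcal D=\mathcal D(G,G^*)$. Then $e_++e_-\ge c|\mathcal D|$. The endpoints of each violation can be ordered so that $(u,v,\mathrm{Pa}_G(v))$ is open, and*
$$\log\frac{\Pi(G)}{\Pi(G^*)}\le-cn\sum_{\rm violations}\rho(u,v\mid\mathrm{Pa}_G(v))^2+C\,\Xi(\mathcal D)+C|\mathcal D|+\Big(Ce_--\frac\delta3e_+\Big)\log p.$$

**Proof.** By Lemma 2.1(1), each member of $\mathcal D$ contains a false adjacency or a violation. Bounded degree gives the first claim.

In a violation, let $v$ be the later endpoint in a fixed topological order of $G$. The middle vertex, if any, is a parent of $v$ exactly when it is a non-collider in $G$. Thus the triple is open.

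For a covariance matrix $Q$, define
$$\Phi(Q)=\sum_j\log\mathrm{Var}_Q(j\mid\mathrm{Pa}_G(j))-\sum_j\log\mathrm{Var}_Q(j\mid\mathrm{Pa}_{G^*}(j)).$$
At $Q=\Sigma$, the second sum is $\log\det\Sigma$. Expanding this determinant in the order of $G$ gives
$$\Phi(\Sigma)=\sum_j\log\frac{\mathrm{Var}(j\mid\mathrm{Pa}_G(j))}{\mathrm{Var}(j\mid\text{predecessors})}\ \ge\ c\sum_{\rm violations}\rho(u,v\mid\mathrm{Pa}_G(v))^2,$$
because each vertex occurs in a bounded number of violations.

Let $\Omega_G$ be the precision matrix obtained from the population regressions along $G$. Then $\nabla\Phi(\Sigma)=\Omega_G-\Omega$, $\mathrm{tr}(\Omega_G\Sigma)=p$ and $\|\Omega_G\|_2\le C$. If $\mu_i$ are the eigenvalues of $\Sigma^{1/2}\Omega_G\Sigma^{1/2}$, then
$$\Phi(\Sigma)=\sum_i(\mu_i-1-\log\mu_i)\ge c\|\Omega_G-\Omega\|_F^2.$$
By (2), $\Phi$ is a signed sum of log determinants on subsets of members of $\mathcal D$, and each matrix entry occurs in a bounded number of terms. Taylor's theorem and Cauchy–Schwarz yield
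$$n\Phi(\widehat\Sigma)\ge\tfrac12n\Phi(\Sigma)-C\,\Xi(\mathcal D).$$
By (2) and (3), the log marginal likelihood ratio is $-n\Phi(\widehat\Sigma)/2+O(|\mathcal D|)$, minus $\frac12\log n$ per false adjacency and plus $\frac12\log n$ per missing one. Assumption 2 bounds the prior ratio. ∎

**Lemma C.6 (Two Posterior Draws)** *Let $\omega$ be the supremum over $\lambda\ge0$ of the probability, for independent $G,G'\sim\Pi_\lambda$, that*
$$\mathcal F=\mathcal D(G,G^*)\cup\mathcal D(G',G^*)$$
*has a component with at least $s$ members. If $s$ is a sufficiently large constant and the weights are regular, then $\mathbb E[\omega\mathbf 1_{\mathcal E}\mid B]\le p^{-\kappa}$.*

**Proof.** Let $k=\lceil2(\kappa+2)/\delta\rceil$. A *patch* is a connected family of at most $s$ sets, each of size at most $d+1$. It is *dispersed* if its vertices fall into more than $k$ classes under the relation generated by $\mathrm{dist}\le r$.

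*Step 1: dispersed patches.* Suppose that $\mathcal F$ contains a dispersed patch, and fix representative DAGs for the two draws. Every member of diameter greater than two belongs to $\mathcal K(G)$ or $\mathcal K(G')$. Record the patch and, for each such member, one draw containing it, its head, and the head's entire parent set. The recorded vertices form a set $Y$ of size at most $C_s$.

Split $Y$ into groups. The part $F$ of a recorded parent set that lies in one group other than its head's group is a *piece*. Regard it as an edge between these two groups, and choose a spanning forest $\mathcal T$ of the resulting multigraph by a fixed rule.

The set $Y$ is connected by three relations: patch vertices within distance $r$, vertices in the same group, and forest pieces. Each group has diameter at most $2L|Y|\le r$, so the first two relations leave more than $k$ classes. Hence $|\mathcal T|\ge k$.

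Delete the forest pieces from their parent sets. This removes from $\mathcal K(G)$ and $\mathcal K(G')$ collections determined by the record, so it is injective on pairs of classes admitting that record. The removed sets have diameter greater than two. They are absent from $\mathcal K(G_0)$ by Lemma C.3, so the tilt factor does not decrease. By Lemma C.4, the probability of the record is at most
$$C_s\prod_{F\in\mathcal T}w_F\,n^{-1/2}e^{\xi_F/2}\qquad\text{on }\mathcal E,$$
uniformly in $\lambda$. Here $w_F$ is the product of the odds of the deleted edges.

The variables $\xi_F$, $F\in\mathcal T$, are independent. Indeed, applying a uniform orthogonal transformation to the data of a leaf group preserves the joint law and randomizes only the statistic on its forest edge. Remove that leaf and repeat. The displayed bound, multiplied by $\mathbf 1_{\mathcal E}$, therefore has expectation at most $p^{o(1)}n^{-k/2}\prod_Fw_F$.

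Records have at most $C_s$ combinatorial types. For each type, sum over the vertices along a spanning tree of $Y$. The root has $p$ choices, a step of length at most $r$ has $p^{o(1)}$ choices, and a step along a piece has total weight at most $M$. Unused odds are at most $M$. Dispersed patches thus contribute at most
$$p^{1+o(1)}n^{-k/2}=o(p^{-\kappa}).$$

*Step 2: the remaining large components.* Put $\varepsilon=k/s$. Suppose that a component has $m\ge s$ members and contains no dispersed patch. Cutting a walk around a spanning tree into segments expresses it as a union of at most $3m/s$ non-dispersed patches.

Call any family of $m\ge s$ sets with such a representation *tame*, provided each vertex lies in at most $3(d+1)2^d$ members. There are at most $p^{k+o(1)}$ non-dispersed patches, and hence at most $p^{4\varepsilon m}$ tame families of size $m$.

Each non-dispersed patch is covered by $k$ balls of radius $C_sr\le R/2$. By regularity and Lemma C.3, a tame family covers at most $C\varepsilon m$ weak vertices and contains at most $C\varepsilon m$ members of $\mathcal D(G_0,G^*)$.

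We next bound the noise on a fixed tame family $\mathcal C$. Let $Z$ be $\sqrt n(\widehat\Sigma-\Sigma)$ restricted to the entries counted in $\Xi(\mathcal C)$, and let $J$ be its entrywise rounding toward zero. Then
$$\langle J,Z\rangle\ge\|J\|_F^2,\qquad\Xi(\mathcal C)\le2\|J\|_F^2+Cm.$$
On $\mathcal E$, bounded row sparsity gives $\|J\|_2\le C\sqrt{\log p}=o(\sqrt n)$. For a fixed symmetric $J$ satisfying this bound, the Gaussian quadratic-form formula gives
$$\mathbb Ee^{t\langle J,Z\rangle}\le e^{Ct^2\|J\|_F^2},\qquad0\le t\le1.$$
Thus $\Pr(\langle J,Z\rangle\ge\|J\|_F^2)\le e^{-c\|J\|_F^2}$. The sum of $e^{-c\|J\|_F^2/2}$ over integer matrices with this support is at most $e^{Cm}$. Consequently,
$$\Pr\big(\mathcal E,\ \Xi(\mathcal C)>C(m+x)\big)\le e^{-x}.$$
Take $x=5\varepsilon m\log p$ and sum over tame families. On $\mathcal E$, outside an event of probability at most $2p^{-k}$, all of them satisfy $\Xi(\mathcal C)\le C\varepsilon m\log p$. Assume this from now on.

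Let $G_1\in\mathcal G$ satisfy $\mathcal D_1=\mathcal D(G_1,G^*)\subseteq\mathcal C$. All but $C\varepsilon m$ of its violations have $n\rho^2\ge4\sqrt n$, which dominates $\log p$. Lemma C.5 and the bound on $\mathcal C\cap\mathcal D(G_0,G^*)$ give
$$\log\frac{\Pi_\lambda(G_1)}{\Pi_\lambda(G^*)}\le(C\varepsilon m-c|\mathcal D_1|)\log p-\lambda(|\mathcal D_1|-C\varepsilon m).\tag{4}$$

Now suppose that $\mathcal C$ is a component of $\mathcal F$, with prescribed parts $\mathcal D_1,\mathcal D_2$ in the two draws. By Lemma C.1, each part is the full discrepancy of some $G_i\in\mathcal G$, and each can be removed from its draw. Removal is injective, so the product form bounds the probability of this event by $\Pi_\lambda(G_1)\Pi_\lambda(G_2)/\Pi_\lambda(G^*)^2$.

Since $|\mathcal D_1|+|\mathcal D_2|\ge m$, inequality (4) bounds this ratio by $p^{-cm/2}$ once $\varepsilon$ is small, for every $\lambda\ge0$. The total contribution is at most
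$$\sum_{m\ge s}3^mp^{4\varepsilon m-cm/2}=o(p^{-\kappa})$$
for a sufficiently large constant $s$. ∎

### C.2 PROOF OF THEOREM 5.1

Assume that the weights are regular and $\mathcal E$ holds. Fix $\lambda$, and write $\mu=\Pi_\lambda$. Let $P$ be the Metropolis kernel and $\mathcal Q$ its Dirichlet form. For distinct classes one move apart,
$$\mu(x)P(x,y)=\frac{\min\{\mu(x),\mu(y)\}}{2N}.$$

Consider a pair $(x,y)$ for which every component of $\mathcal D(x,G^*)\cup\mathcal D(y,G^*)$ has fewer than $s$ members. There are at most $p$ components. Order them by their least vertex and exchange them one at a time, obtaining pairs $(x_i,y_i)$. By Lemma C.1, the $x_i$ form a path of legal moves from $x$ to $y$. The product form gives
$$\mu(x_i)\mu(y_i)=\mu(x)\mu(y).$$
The union of the discrepancies is unchanged, so $(x_i,y_i,i)$ determines $(x,y)$. Applying this encoding before and after a transition $u\to v$ shows that the paths using it have total weight at most $p\min\{\mu(u),\mu(v)\}$.

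The remaining pairs have mass at most $\omega$. For $0\le f\le e$, Cauchy–Schwarz along the paths therefore yields
$$\mathrm{Var}_\mu(f)\le2Np^2\mathcal Q(f)+e^2\omega.$$
Since $P$ is lazy and reversible, $\mathrm{Var}_\mu(Pf)\le\mathrm{Var}_\mu(f)-\mathcal Q(f)$. Iterating gives
$$\mathrm{Var}_\mu\big(P^{2Np^3}f\big)\le e^2(e^{-p}+\omega).\tag{5}$$

We always have $|\mathcal D(G,G_0)|\le2^{d+1}p$. The density of each annealing target with respect to the next is therefore at most $e$. By (5), a stage started from the previous target ends within $C(e^{-p/2}+\sqrt\omega)$ of its own target. Markov kernels contract total variation, so these errors add over the at most $Cp^{1+2/\delta}$ stages.

For the initial error, (2), (3) and Assumption 2 give $\Pi(G)/\Pi(G_0)\le e^{Cn|\mathcal D(G,G_0)|}$. Hence
$$\Pi_{n^2}(G\ne G_0)\le\big(1+e^{Cn-n^2}\big)^{p^{d+2}}-1=o(p^{-\kappa}).$$
Taking expectations and using Lemmas C.2 and C.6, the quantity in the theorem is at most
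$$Cp^{-\kappa}+Cp^{1+2/\delta-\kappa/2}\le p^{-a}.$$
Proposition 5.2 follows from Lemmas C.2 and C.6 at $\lambda=0$, since $2L+2\le r$. ∎

## D PROOF FOR THEOREM 5.3

It is NP-hard to approximate the independence number $\alpha$ of a $t$-vertex graph within a factor $t^{1/2}$ [Zuckerman, 2007]. Let $\Gamma$ be such a graph, with isolated vertices removed. Choose a power $n$ of $16$ in $[t^{20},16t^{20})$, and put $m=n^{3/4}$.

**Construction.** For each vertex $i$ of $\Gamma$, create:

- a set $U_i$ of $m$ sources, the leaves of a complete binary tree directed toward a root $a_i$;
- a set $V_i$ of $m$ sinks, the leaves of a complete binary tree directed away from a root $b_i$.

Attach a balanced binary out-tree below $a_i$ and a balanced binary in-tree above $b_i$, each with one leaf per neighbor of $i$. For every ordered adjacent pair $(i,i')$, join the corresponding leaves by a directed path of length five. Thus $a_i$ reaches $b_{i'}$ exactly when $i$ and $i'$ are adjacent.

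The resulting DAG has degree at most four, girth at least five, depth $O(\log n)$ and $p_0=O(n^{4/5})$ vertices. Add isolated vertices until $p=\lfloor n^{1/\delta}\rfloor$.

Use unit error variances and weights uniform on $[\beta,2\beta]$, for a small absolute constant $\beta$. Set $w=1$ on true edges and on a perfect matching between each $U_i$ and $V_i$, and $w=0$ elsewhere. The assumptions and the spectral bound hold with an absolute $M_0$. The data can be simulated to the required precision in polynomial time.

**Violations Are Negligible.** Entrywise,
$$\Sigma=I+B+B^\top+B^2+BB^\top+(B^\top)^2+O(\beta^3).$$
Take $|S|\le4$. Adjacent vertices have conditional covariance at least $\beta-O(\beta^2)$. For a path $u-x-v$ with weights $\beta_1,\beta_2$, the girth bound gives
$$\mathrm{Cov}(u,v\mid S)=\beta_1\beta_2\big(\mathbf 1\{x\text{ is a non-collider}\}-\mathbf 1\{x\in S\}\big)+O(\beta^3).$$
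Every such open triple therefore has $|\rho|\ge c$.

Lemmas C.4 and C.5 do not use the depth condition. On $\mathcal E$, the latter bounds the posterior odds of any class with a violation by $\exp(-cn+Cp_0\log p)$. Only $e^{O(p_0)}$ classes have positive prior mass, so these classes have total posterior mass $o(1)$.

In a graph without violations, every true edge has its true direction. Edges leaving sources belong to v-structures. For the other edges, induct in topological order: the first reversal would create a new v-structure.

**The Remaining Choices.** Each matched pair $u\in U_i$, $v\in V_i$ is nonadjacent, has the edge $u\to v$, or has the *return edge* $v\to u$. Distinct choices give distinct classes, since only $u\to v$ creates a v-structure at $v$. Let $I$ be the set of indices with at least one return edge.

The graph is acyclic exactly when $I$ is independent in $\Gamma$. Return edges at adjacent indices create a cycle. Conversely, a cycle cannot use an edge $u\to v$ of the matching, since $v$ would be a sink. It must use a return edge at some $i$, and its next return edge belongs to a neighbor of $i$.

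The columns in $U_i$ are independent of one another and of $V_i$ and its ancestors. By Lemma C.4, on $\mathcal E$ the three choices have relative weights
$$1,\qquad Y=n^{-1/2}e^{\xi/2+O(1)},\qquad Y'=n^{-1/2}e^{\xi'/2+O(1)}.$$
For fixed $i$, the $m$ pairs $(\xi,\xi')$ are conditionally independent given the data on $V_i$ and its ancestors. Each coordinate has conditional law $n\,\mathrm{Beta}(1/2,(n-1)/2)$.

Among graphs without violations, an independent set $I$ thus has posterior probability proportional to
$$\prod_{i\in I}(e^{W_i}-1),\qquad W_i=\sum_{\text{pairs at }i}\log\Big(1+\frac{Y'}{1+Y}\Big).$$
A summand is at least $cn^{-1/2}$ when $\xi\le10$, which has probability at least $0.9$. On $\mathcal E$, it is at most
$$\log\big(1+Cn^{-1/2}e^{\xi'/2}\big)\mathbf 1\{\xi'\le C\log p\}.$$
This variable is bounded by $C\log p$ and has mean at most $Cn^{-1/2}\log p$. Chebyshev's inequality and a union bound over the $t\le n^{1/20}$ indices show that, with probability $1-o(1)$,
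$$cn^{1/4}\le W_i\le Cn^{1/4}\log p\qquad\text{for all }i.$$

There are at most $2^t$ choices of $I$, and $t=o(n^{1/4})$. A posterior draw therefore has $|I|\ge c\alpha/\log p$ with probability $1-o(1)$. The assumed sampler finds such an independent set with probability at least $3/4-o(1)$. Since $\log p=O(\log t)$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## E ILLUSTRATION OF THE ASSUMPTIONS

**Depth.** Orient any skeleton of degree at most $d$ by a uniformly random ordering. The expected number of directed paths with $L$ edges is at most $pd^L/(L+1)!$. The depth is therefore $O(\log p/\log\log p)$ with high probability. This includes grids, expanders and random regular graphs.

**Weights and Priors.** Adding independent uniform perturbations of fixed small width to any bounded edge weights gives the densities required by Assumption 1. The spectral condition holds if $\|B\|_2$ is bounded below one, and also under the bound on $\|\Sigma\|_\infty$ assumed by Hwang et al. [2026]. Assumption 2 allows odds of order $1/p$ on all pairs, together with constant odds on any bounded-degree reference graph, however inaccurate.

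**Absence of Concentration.** Take the empty true graph, with odds one on a perfect matching and zero elsewhere. The posterior includes the matching edges independently. By Lemma C.4, with high probability a constant fraction have posterior odds of order $n^{-1/2}$. Every class then has mass at most $\exp(-cp/\sqrt n)$. For $n\le p$, no list of polynomially many classes carries appreciable posterior mass, even in this simplest instance.
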